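# Iterated-Logarithm Settling Times for Thrust-Limited Boundary-Layer Sliding Mode Control of a Formation Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much settling time can be saved by adapting the sliding mode formation controller of Mancini, Tataru, Satoh and Capello. We consider one axis of their error dynamics, with saturated thrust and a disturbance of at most one third of the thrust. At relative accuracy $\epsilon$, the optimal worst-case settling time with $m$ successive gain sets is $2\sqrt{\ell_m/\kappa}+O(1)$, where $\ell_m$ is the $m$-fold logarithm of $1/\epsilon$ and $\kappa$ is explicit. Their adaptive law, started at its lower gain and optimally tuned, matches $m=2$ and does no better. Their rule for the adaptation threshold raises this optimum to order $\log\log(1/\epsilon)$.

## 1. Introduction

A formation-flying interferometer must reduce its position error by several orders of magnitude with very weak thrusters. Sliding Mode Control (SMC) with a linear manifold is a simple way to do this, but the slope is hard to choose. A shallow manifold converges slowly, and a steep one demands more braking than the thrusters can deliver.

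### 1.1 Mission Context

Motivated by the SILVIA mission, Mancini et al. [1] analysed a boundary-layer SMC (B-SMC). They proposed an adaptive version (AB-SMC) that steepens the manifold once the error falls below a threshold. Their ultimate error bounds are derived without an input limit. Their simulations include the limit and show AB-SMC settling sooner than constant-gain controllers. This leaves open how large the advantage is when all gains are optimized, and whether further retuning helps.

Transients have long been improved by moving sliding lines [2, 3] and by scheduling linear gains under saturation [4, 5]. Saturated B-SMC is a relative of Teel's nested saturations [6]. Shi and Saberi [7] showed that saturated linear feedback of a double integrator is not input-to-state stable, even for small disturbances; Lemma 1 below quantifies the corresponding effect for B-SMC. Parabolic switching curves give finite-time convergence [8], so the limits found here come from the structure of the controller. Abdel Aal et al. [9] recently bounded attainable accuracy in terms of a gain budget. Here the gains may be arbitrarily large, and the constraints are the thrust and the way the gains change.

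### 1.2 Main Contributions

Put $\ell_0=1/\epsilon$ and $\ell_{j+1}=\max\{1,\log\ell_j\}$. For the single-axis model of Section 2, with disturbance-to-thrust ratio $0<\delta\le1/3$, we obtain the following optimal worst-case settling times as $\epsilon\to0$. AB-SMC starts at its lower gain, and all tunings may depend on $\epsilon$.

| Controller | Optimal settling time |
|---|---|
| B-SMC with constant gains | $2\sqrt{\ell_1/\kappa}+O(1)$ |
| AB-SMC with the threshold rule of [1] | $\Theta(\ell_2)$ |
| AB-SMC with a free threshold | $2\sqrt{\ell_2/\kappa}+O(1)$ |
| B-SMC with $m$ causally chosen gain sets | $2\sqrt{\ell_m/\kappa}+O(1)$, uniformly in $m$ |

The constant $\kappa$, defined in (7), lies between $2(1-\delta^2)/\delta$ and that value plus one. The last row resembles the trade-off between rounds and communication in [10]. To our knowledge, no such law was known for feedback gains.

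Section 2 gives the model, Section 3 proves the bounds, Section 4 discusses the optimal tunings, and Section 5 concludes.

## 2. Spacecraft Relative Dynamics

The error system of [1] is $\dot{\bar q}=\mathcal R(t)\bar p$, $\dot{\bar p}=\bar u$, where $\mathcal R$ rotates the orbital frame into the inertial frame.

**Hypothesis 1.** The chief's orbital plane is fixed. The input $\bar u$ saturates at a level $U$. A measurable disturbance bounded by $\delta U$, with $0<\delta\le1/3$, is added to it.

The orbit normal $n=\mathcal R(t)e_3$ is then constant. Under a disturbance along $e_3$, errors of the form $\bar q=qn$, $\bar p=pe_3$ keep that form. Take the initial error scale $R$ as the unit of length and $\sqrt{R/U}$ as the unit of time. Writing $[x]_y=\max\{-y,\min\{x,y\}\}$, the dynamics and the saturated B-SMC of [1] become

$$\dot q=p,\qquad \dot p=u+d,\qquad |d|\le\delta, \tag{1}$$

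$$u=-\big[\,2kK\,[S/\sigma]_1+Kp\,\big]_1,\qquad S=Kq+p. \tag{2}$$

We call $(k,\sigma,K)\in(0,\infty)^3$ a *gain set*. Three classes of controllers are compared.

- A controller in $\mathcal M_m$ uses at most $m$ gain sets in succession. Each gain set and each switching instant may be any deterministic causal function of the observed trajectory.
- A controller in $\mathcal A$ is the AB-SMC of [1], with arbitrary $k,\sigma,\eta,Q>0$ and $\overline K>\underline K>0$, started at $K(0)=\underline K$:
$$\dot K=\operatorname{Proj}_{[\underline K,\overline K]}\Big(\eta(\overline K-K)-b\,\frac{q^2}{Q^2}\,\mathbf 1_{|q|>Q}\Big),\qquad b=\eta(\overline K-\underline K). \tag{3}$$
 The projection stops $K$ at the ends of the interval.
- The subclass $\mathcal A_Q\subset\mathcal A$ also obeys the threshold rule $Q=2\sqrt3\,\sigma/\underline K$ of [1].

Discontinuous equations are understood in Filippov's sense [11]. A disturbance specified by feedback is evaluated along a solution to give a function of time.

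The size of a state is $\rho=|q|+p^2$. The *settling time* is the infimum of the $T$ such that $|q(t)|\le\epsilon$ for all $t\ge T$, for every disturbance and every solution with $\rho(0)\le1$. Its infima over the three classes are $T_m(\epsilon)$, $T_{\mathcal A}(\epsilon)$ and $T_{\mathcal A_Q}(\epsilon)$.

**Remark 1.** The lower bounds also apply to the three-dimensional error system under Hypothesis 1, because it contains this axis. The norm used in [1] only multiplies $Q$ and $\epsilon$ by a fixed factor, and the value $2\sqrt3$ plays no role below. The upper bounds are claimed for one axis only.

## 3. Control Methodology

We first show that one gain set cannot contract the state faster than a Gaussian function of time. We then iterate this bound and extend it to (3). Constants depend only on $\delta$, and $C$ may change from line to line.

### 3.1 Preliminaries

For a gain set, put

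$$v=2k,\quad a=\frac v\sigma,\quad \lambda=\frac{aK}{1+a},\quad g=(1+a)K,\quad c=v-\frac\delta K .$$

Then $\lambda<K<g$, and (2) is a saturated median:

$$u=-\big[\operatorname{med}\{K(p-v),\ g(p+\lambda q),\ K(p+v)\}\big]_1. \tag{4}$$

Thus $u$ is odd, and nonincreasing in both $q$ and $p$. For $p=-w\le0$, we have $u\ge0$ whenever $w\ge\min\{\lambda q,v\}$.

At high speed the input hardly depends on position:

$$|u(q,-w)-u(0,-w)|\le\chi:=\frac{\min\{\lambda|q|,2v\}}{w}\qquad\text{if } w>0,\ \chi\le1. \tag{5}$$

To see this, use oddness to take $p=w$. At $q=0$ the median is $\min\{gw,K(w+v)\}\ge Kw$. Changing $q$ moves it by at most $2Kv$. It also changes the middle entry, and hence the median, by a relative amount at most $\lambda|q|/w$. Saturation does not increase relative changes.

*Scaling by $\mu$* multiplies $(t,q,p)$ by $(\mu,\mu^2,\mu)$. It preserves (1) and (2) if $v,\sigma,c$ are multiplied by $\mu$ and $K,\lambda,g$ are divided by $\mu$.

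Since $|\dot p|\le4/3$, stopping within a distance $2\epsilon$ requires $p^2\le16\epsilon/3$. Hence

$$|q|\le\epsilon\ \text{ on }[T,\infty)\quad\Longrightarrow\quad\rho(T)\le7\epsilon. \tag{6}$$

For $0\le w<c+2\delta$, define

$$A_c(w)=\min\{1+\delta,\ c+2\delta-w\},\qquad I_c(w)=\int_0^w\frac{x\,dx}{A_c(x)},\qquad G_c(w)=\frac{w^2}{2(1-\delta)}-2w-I_c(w),$$

and set

$$\kappa=\min\{c>0:\ G_c(w)\ge0\text{ for some }w\in(0,c]\}. \tag{7}$$

For $K=1$ and a thin layer, $G_c(w)\ge0$ says that a disturbance can sustain an oscillation that crosses the manifold at speed $w$.

We have $G_c(w)\le\delta w^2/(1-\delta^2)-2w$, with equality for $w\le c-1+\delta$. The minimum in (7) is therefore attained, at some $w=w_*$, and

$$\tfrac{16}3\le\frac{2(1-\delta^2)}\delta\le w_*\le\kappa\le\frac{2(1-\delta^2)}\delta+1-\delta .$$

By minimality and continuity, $G_\kappa\le0$ on $(0,\kappa]$. For $\theta\ge1$ and $x\le c$ we have $A_{\theta c}(\theta x)\ge A_c(x)$, so

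$$G_{\theta c}(\theta w)\ge\theta^2G_c(w)+2\theta(\theta-1)w\qquad(0<w\le c). \tag{8}$$

### 3.2 Boundary-Layer SMC and Settling-Time Analysis

The first lemma shows that a steep manifold and a high cruise speed $c$ cannot be combined.

**Lemma 1.** *There is $C_1\ge1$ with the following property. Let $g_0\ge\mu>0$ and $\rho(0)\ge C_1\mu^{-2}$. Some disturbance keeps $\rho\ge\mu^{-2}$ for as long as the gains, constant or not, satisfy*

$$\lambda\ge\mu,\qquad g\ge g_0,\qquad c\ge\kappa(1/\mu+1/g_0).$$

*For as long as $k,\sigma$ are also constant and $K$ is nondecreasing, it keeps $|q|\le\rho(0)+\mu^{-2}$.*

*Proof.* Scale to $\mu=1$, and put $\theta=1+1/g_0\le2$ and $W=\theta w_*$. Let $A=A_{\theta\kappa}$ on $[0,W]$, extended as a constant beyond $W$, and let $I(w)=\int_0^w x\,dx/A(x)$. With $y=-q\operatorname{sign}p$, define

$$\Psi=\max\Big\{y+I(|p|),\ \frac{p^2}{2(1-\delta)}-y\Big\},\qquad B=\frac12\Big(I(W)+\frac{W^2}{2(1-\delta)}\Big),$$

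where $\Psi=|q|$ at $p=0$. The function $\Psi$ is locally Lipschitz, and $\rho\le3\Psi$. By (8),

$$B-I(W)=W+\tfrac12G_{\theta\kappa}(W)\ge W+2/g_0 .$$

In particular, $\rho<1$ implies $\Psi<B$. Choose $C_1>3B$, uniformly in $\theta\le2$. Apply $d=\delta\operatorname{sign}p$ when $\rho<C_1$, and $d=0$ otherwise.

We claim that $\Psi$ is nondecreasing in the band $B-1/g_0<\Psi<B$. There $|p|<W$, since otherwise the mean of the two entries is at least $B$. The axis $p=0$ is crossed transversally, since $|u|=1$ on it. By symmetry, take $p=-w<0$.

The second entry is nondecreasing because $\dot w\ge-(1-\delta)$. Where the first entry is the maximum, $q>W+1/g_0$. Hence

$$g(p+\lambda q)\ge1,\qquad K(p+v)=\delta+K(c-w)\ge\delta+\theta\kappa-w .$$

By (4), $\dot w\ge A(w)$, so the first entry is nondecreasing too. This proves the claim. Thus $\Psi\ge B$ persists, and with it $\rho\ge1$.

For the last assertion, let $H=g\lambda\ge1$ and

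$$E=\frac{p^2}2+\Phi_H(q),\qquad \Phi_H(q)=\min_{z\ge1/H}\Big(\frac{q^2}{2z}+\frac z2\Big).$$

Then $|q|\le\Phi_H\le|q|+\frac12$, and $\Phi_H$ is nonincreasing in $H$. Also $\Phi_H'(q)=[Hq]_1=-u(q,0)$. Monotonicity of $u$ in $p$ gives $\dot E\le pd$, which is zero for $\rho>C_1$. Hence $|q|\le E\le\rho(0)+\frac12$. ∎

Since $c\ge v-1/\lambda$, the gain conditions of Lemma 1 hold with $g_0=\mu$ whenever

$$\lambda\ge\mu\quad\text{and}\quad v\ge(2\kappa+1)/\mu. \tag{9}$$

The next lemma shows that no initial state lets a gain set bypass its slow phase.

**Lemma 2.** *There is $\beta\in(0,1)$ such that the following holds for every constant gain set, every $r>0$, and every initial state with $\rho(0)\ge r^2$.*

*(a) If $v\le\beta r$, some disturbance gives $\rho(t)\ge\beta r^2-vt$ for all $t\ge0$.*

*(b) If $\lambda r\le\beta$, some disturbance gives $\rho(t)\ge\beta r^2\max\{e^{-\lambda t},\lambda/g\}$ for all $t\ge0$.*

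*Part (b) remains valid on $[0,T]$ if $u$ takes arbitrary values in $[-1,1]$ on a strip $|q|\le s$, provided $s$ is smaller than the bound in (b) at time $T$.*

*Proof.* Scale to $r=1$. Put $\xi=\delta^2/256$, $\omega=\sqrt{\delta\xi}$ and $D=2+2/\delta$. Choose $\beta$ small in terms of these constants. Apply $d=0$ until $\rho=1$; if this never happens, we are done. By symmetry, the state is then $(q_0,-w_0)$ with $w_0\ge0$. Write $w=-p$.

*Step 1: reach $\xi\le|q|\le D$ with $0\le w\le\omega$.* There is nothing to do if $w_0\le\omega$. Otherwise, let $f(w)=u(0,-w)\in[0,1]$. For $w\ge\omega$ and $|q|\le D$, (5) gives $|u-f(w)|\le\beta D/\omega\le\delta/3$. So for either $h\in\{\delta/3,2\delta/3\}$, the disturbance $d=f(w)+h-u$ is admissible. It gives $\dot w=-f(w)-h$ and conserves

$$Y_h=q-\int_\omega^w\frac{x\,dx}{f(x)+h}.$$

One choice of $h$ has $|Y_h|\ge2\xi$ initially. Indeed, if $w_0^2\le\delta/3$, then $|q_0|\ge8/9$ and the integral is at most $1/2$. If $w_0^2>\delta/3$, the two values of $Y_h$ differ by at least

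$$\frac{3\delta}{16}\cdot\frac{w_0^2-\omega^2}2\ge\frac{\delta^2}{64}=4\xi .$$

Use that $h$ until $w=\omega$.

If there is an exceptional strip, use $d=0$ in it. It is crossed at most once, and there $|\dot Y_h|\le(1+4/\delta)|\dot q|$. So $Y_h$ changes by at most $2\beta(1+4/\delta)\le\xi$. Throughout the step, $-D<Y_h\le q\le1$ and $\rho\ge\omega^2$. The step ends with $|q|=|Y_h|\ge\xi$.

*Step 2: enter a slow wedge.* Apply $d=\delta$ until $w=0$ or $w\le\min\{\lambda q,v\}$. Meanwhile $u\ge0$, so the distance travelled is at most $\omega^2/(2\delta)=\xi/2$. After a reflection if necessary, the state satisfies

$$\xi/2\le q=:q_1\le D+1,\qquad 0\le-p\le\min\{\lambda q,v\}.$$

*Step 3: stay in the wedge.* Restart the clock and keep $d=\delta$. If the state is ever at rest with $|u|\le\delta$, hold it there with $d=-u$. While $q>0$ we then have $-v\le p\le0$, which proves (a).

For (b), note that $\lambda^2q\le\beta^2(D+1)\le\delta/2$. Put $z=p+\lambda q$. For $z\ge0$, (4) gives $u\ge-gz$. Before any holding, therefore, $\dot z\ge\delta/2-gz$, and so

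$$z\ge\frac\delta{2g}(1-e^{-gt})\ge0 .$$

From $\dot q=z-\lambda q$ we get $q\ge q_1e^{-\lambda t}$. Integrating over the last $1/\lambda$ units of time gives $q\ge\delta/(10g\lambda)$ for $t\ge2/\lambda$. Together these yield

$$q\ge\frac{q_1}8\max\{e^{-\lambda t},\lambda/g\},$$

and holding preserves this bound. Steps 2 and 3 do not enter the exceptional strip before time $T$. ∎

**Proposition 1.** *There is $C_2\ge4$ such that, for every $T\ge C_2$ and every constant gain set:*

*(i) from the state $(1,0)$, some disturbance keeps $\rho\ge\exp(-\kappa T^2/4-C_2T)$ on $[0,T]$;*

*(ii) from any state with $\rho\ge1$, some disturbance keeps $\rho\ge\exp(-C_2T^2)$ on $[0,T]$.*

*Proof.* (i) Put $\mu_0=\sqrt{C_1}$. Under $d=\delta$, (4) gives $\dot p\ge0$ whenever $p\le-c$. Thus $q(t)\ge1-t\max\{c,0\}$. In each case below, assume that the earlier ones fail.

1. If $c\le1/(2T)$, then $d=\delta$ keeps $q\ge1/2$.
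2. If $\lambda\ge4\kappa T$, Lemma 1 with $\mu=g_0=4\kappa T$ keeps $\rho\ge(4\kappa T)^{-2}$.
3. If $\lambda\le\mu_0$, Lemma 2(b) with $r=\beta/\mu_0$ keeps $\rho\ge\beta r^2e^{-\mu_0T}$.
4. If $g\le T^3$, Lemma 2(b) with $r=\beta/\lambda$ keeps $\rho\ge\beta^3/(4\kappa T^4)$.
5. If $c\ge\kappa(1/\lambda+1/g)$, Lemma 1 with $\mu=\lambda$ and $g_0=g$ keeps $\rho\ge(4\kappa T)^{-2}$.

In the remaining case, $\lambda c<\kappa(1+\lambda/g)\le\kappa(1+1/T)$. Apply $d=\delta$ until $t_1=(1-1/T)/c$, which keeps $q\ge1/T$. If $t_1<T$, continue with Lemma 2(b) and $r=\beta/(4\kappa T)$. This keeps $\rho\ge\beta r^2e^{-\lambda(T-t_1)}$, and

$$\lambda(T-t_1)\le\lambda T-\frac{\lambda^2}\kappa\,\frac{T-1}{T+1}\le\frac{\kappa T^2}4\,\frac{T+1}{T-1}\le\frac{\kappa T^2}4+\kappa T .$$

(ii) If $v\le\beta/(2T)$, use Lemma 2(a) with $r=1$. Otherwise, put $\mu=(4\kappa+2)T/\beta$. If $\lambda\ge\mu$, then (9) holds and Lemma 1 keeps $\rho\ge\mu^{-2}$. If $\lambda<\mu$, Lemma 2(b) with $r=\beta/\mu$ keeps $\rho\ge\beta^3\mu^{-2}e^{-\mu T}$. ∎

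For the matching upper bounds we use the *relay limit* of (2),

$$u\in-[K(p+v\operatorname{Sign}S)]_1,\qquad \operatorname{Sign}0=[-1,1].$$

It arises as $\sigma\to0$. Letting $k\to\infty$ with $\sigma$ fixed gives the case $v=\infty$, which means $u\in-\operatorname{Sign}S$.

**Lemma 3.** *Let $K\ge1$ and $v=\kappa/(K+1)+\delta/K$. There is $t_0\le K/\kappa+C$ such that every relay solution with $\rho(0)\le1$ satisfies, for all $t\ge t_0$,*

$$S=0,\qquad |q|\le K^{-2}e^{-K(t-t_0)}.$$

*Proof.* Scale by $K$. The slope becomes $1$, and $\rho(0)\le K^2$. With $\theta=1+1/K$, we have $c=\kappa/\theta\ge8/3$ and $v=c+\delta$.

*Reaching the line.* For $|p|\ge v+1$ we have $u=-\operatorname{sign}p$. So within time $2K$ the state enters the invariant set $|p|\le v+1$, and it does so with $|q|\le K^2$. In this set, while $S>0$, we have $\dot p\le-(p+c)/C$ whenever $p\ge-c$. Therefore

$$S(t)\le|q(0)|+C-ct, \tag{10}$$

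with time counted from any instant of such an interval. The case $S<0$ is symmetric. The line $S=0$ is thus reached by time $K^2/\kappa+CK$.

*Excursions.* Consider a later maximal interval on which $S\ne0$, say $S>0$. On this side, $\dot S\le\delta+p-[p+v]_1<0$ whenever $p<1-\delta$. So the excursion starts at a point $(-w_0,w_0)$ with $2/3\le w_0\le v+1$. By (10), it lasts at most $C$.

Call the excursion *long* if $p$ reaches zero during it. At that instant, $q\le w_0^2/(2(1-\delta))-w_0$. Afterwards $w=-p$ satisfies $\dot w\le A_c(w)$ and stays in $[0,c+2\delta)$, so $q+I_c(w)$ is nonincreasing. With $J(w)=w+I_c(w)$, the final speed $w_1$ obeys

$$J(w_1)\le\frac{w_0^2}{2(1-\delta)}-w_0\le C .$$

If $w_0<c+2\delta$, the middle expression equals $J(w_0)+G_c(w_0)$.

By (8) and $G_\kappa\le0$, we have $G_c(w)\le-w/K$ for $w\le c$. On $[c,c+2\delta)$ the function $G_c$ decreases, because $A_c\le2\delta\le1-\delta$ there. Hence $G_c\le-2/(3K)$ on $[2/3,c+2\delta)$.

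*Counting.* Outside long excursions, $\frac d{dt}|p|\le-\min\{|p|,2/3\}$ almost everywhere. So every long excursion after the first starts below speed $c+2\delta$ and lowers $J$ by at least $2/(3K)$. There are at most $CK$ of them.

No excursion starts below speed $2/3$, so the gaps between long excursions also last at most $C$. After a further time $CK$, the solution therefore stays on the line, with $|q|\le1$ and $\dot q=-q$. Undoing the scaling gives the claim. ∎

**Lemma 4.** *Let $K$ follow (3), or let it be constant, in which case put $\underline K=\overline K=K$, $b=0$ and $Q=\infty$. Suppose that*

$$\underline Kv\ge2,\qquad 0<\zeta<Q,\qquad (2\overline K^2+b)\zeta\le\tfrac12 .$$

*Suppose also that every relay solution with $\rho(0)\le1$ has $S(T)=0$ and $|q(T)|\le\zeta/2$. Then for all small $\sigma$ (for all large $k$, if $v=\infty$), every solution under (2) with $\rho(0)\le1$ satisfies $|q|\le\zeta$ and $\rho\le2\zeta$ on $[T,\infty)$.*

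*Proof.* Let $\mathcal N=\{|q|\le\zeta,\ |S|\le\underline K\zeta\}$. In $\mathcal N$ we have $|p|\le2\overline K\zeta$, so $\rho\le2\zeta$ and $|Kp|+|\dot Kq|\le\frac12$.

If $a\underline K^2\zeta\ge2$, then $u=-\operatorname{sign}S$ on the faces $|S|=\underline K\zeta$. There $\frac d{dt}|S|\le-1+\frac13+\frac12<0$. Since also $\dot q=S-Kq$, the set $\mathcal N$ is invariant.

The solutions are uniformly Lipschitz on $[0,T]$. We use the closure theorem [11, §7]: a uniform limit of approximate solutions of an upper semicontinuous inclusion with compact convex values is a solution. Every limit of solutions under (2) is therefore a relay solution, and so lies in the interior of $\mathcal N$ at time $T$. By compactness, all solutions sufficiently close to the relay limit lie in $\mathcal N$ at time $T$. ∎

**Theorem 1.** *Under Hypothesis 1, for all $m\ge1$ and $0<\epsilon\le1/2$,*

$$\Big|\,T_m(\epsilon)-2\sqrt{\ell_m/\kappa}\,\Big|\le C .$$

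*The upper bound is achieved with switching times fixed in advance.*

*Proof.* *Lower bound.* Let $T\ge C_2$ exceed the settling time, and start at $(1,0)$. Use Proposition 1(i) during the first stage. At each switch, use a scaled copy of Proposition 1(ii) for the gain set just selected. Causality makes this a well-defined disturbance.

Up to time $T$, stage $j$ then keeps $\rho\ge1/y_j$, where

$$y_1=e^{\kappa T^2/4+C_2T},\qquad y_{j+1}=y_j\,e^{C_2T^2y_j}.$$

Put $z_j=2C_2T^2y_j$. Then $z_{j+1}=z_je^{z_j/2}\le e^{z_j}$. By (6), $\ell_0\le7y_m\le z_m$. Taking $m$ logarithms gives

$$\ell_m\le\log z_1\le\kappa T^2/4+CT ,$$

so $T\ge2\sqrt{\ell_m/\kappa}-C$.

*Upper bound.* Given $N\ge1$, apply Lemmas 3 and 4 with $K=\sqrt{\kappa N}$ and $\zeta=e^{-N}/(2K^2)$. After scaling, for each $r>0$ there is a gain set such that

$$\rho(0)\le r^2\quad\Longrightarrow\quad\rho(t)\le r^2e^{-N}\ \text{ for all }t\ge r\big(2\sqrt{N/\kappa}+C\big). \tag{11}$$

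We may assume $\ell_{m-1}>1$, since otherwise fewer stages give the same bound. Run stages indexed by $i=m,m-1,\dots,1$, with $N=\ell_i+2\log\ell_i$ in (11). Stage $i$ ends with $\rho\le e^{-N}\le\ell_{i-1}^{-1}\ell_i^{-2}$, so the last stage keeps $\rho\le\epsilon$.

The first stage has $r=1$ and lasts at most $2\sqrt{\ell_m/\kappa}+C$. A later stage $i$ has $r^2=\ell_i^{-1}\ell_{i+1}^{-2}$ and lasts at most $C/\ell_{i+1}$. These durations have a bounded sum, because $\ell_i=e^{\ell_{i+1}}\ge2\ell_{i+1}$ for $i\le m-2$. ∎

**Remark 2.** Let $\log^*(1/\epsilon)$ be the least $j$ with $\ell_j=1$. Fix any sufficiently large deadline $T$. By Theorem 1, the least number of gain sets that meets it is $\log^*(1/\epsilon)+O(1)$, where the constant depends on $T$ and $\delta$.

### 3.3 Boundary-Layer SMC with Adaptive Sliding Manifold

The law (3) changes $K$ continuously, so Theorem 1 does not cover it. We first show that a fast passage through the threshold region leaves no trace on the gain.

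**Lemma 5.** *Let $K$ follow (3), with any input $|u|\le1$. Until the first time that $\rho\le7Q$, we have $K\le\underline K+b\sqrt Q$, and $K=\underline K$ whenever $|q|\ge3Q$.*

*Proof.* During a visit to the strip $|q|\le3Q$ we have $p^2\ge4Q$, so $q$ is monotone. Also, $p^2$ varies by at most $16Q$. The extreme speeds of the visit therefore satisfy $w_{\max}\le\sqrt5\,w_{\min}$.

The gain can rise only while $|q|\le Q$, and by at most $2bQ/w_{\min}\le b\sqrt Q$. On the way out, $\dot K\le-b(q^2/Q^2-1)$ until $K=\underline K$. The decrease available before $|q|=3Q$ is at least

$$\frac{bQ}{w_{\max}}\int_1^3(x^2-1)\,dx=\frac{20\,bQ}{3w_{\max}}>\frac{2bQ}{w_{\min}} .$$

So every visit ends with $K=\underline K$. ∎

While $|q|<Q$ from time zero, the gain follows the ramp $K^\circ(t)=\overline K-(\overline K-\underline K)e^{-\eta t}$. The corresponding slope $\lambda^\circ=aK^\circ/(1+a)$ is positive, increasing and concave.

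**Proposition 2.** *Let $\epsilon\le1/2$, and let $T\ge C_2$ exceed the settling time of a controller in $\mathcal A$.*

*(a) We have $7\max\{Q,\epsilon\}\ge\exp(-\kappa T^2/4-C_2T)$. If $\lambda^\circ(0)\le\mu_0$, then also $7\max\{Q,\epsilon\}\ge e^{-CT}$.*

*(b) We have $v\ge1/(2T)$. Put $\mu=M\sqrt{T^2+1/Q}$, where $M=4\kappa+C_1+4$. Then either $7\epsilon\ge\mu^{-2}$ or $\lambda^\circ(T)\le\mu^2T$. In both cases,*

$$\ell_1\le CT^2(T^2+1/Q). \tag{12}$$

*Proof.* (a) Suppose that $7Q$ is below the first bound, and repeat the proof of Proposition 1(i) for the gain set $(k,\sigma,\underline K)$. The cases that use Lemma 1 still apply, because $\lambda$, $g$ and $c$ increase with $K$.

In the other cases, Lemma 5 shows that the input is that of this gain set outside the strip $|q|\le3Q$, for as long as $\rho>7Q$. The strip version of Lemma 2(b) gives the same lower bound on $\rho$. That bound exceeds $7Q$, so it persists until time $T$. Now apply (6). The second assertion follows in the same way from case 3.

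(b) From $(1,0)$ with $d=0$, we have $|p|\le v$. Hence $vT\ge1/2$.

Suppose first that $\lambda^\circ(1/\mu)\ge\mu$. Start at rest at $q=(C_1+1)\mu^{-2}$, and use $d=0$ until time $1/\mu$. Then $C_1\le\mu^2\rho\le C_1+3$, and (9) holds. Lemma 1 keeps $\rho\ge\mu^{-2}$ and $|q|\le(C_1+4)\mu^{-2}<Q$, so the gain never leaves its ramp. By (6), $7\epsilon\ge\mu^{-2}$, which implies (12).

Otherwise, concavity gives $\lambda^\circ\le\Lambda:=\mu^2T$ on $[0,T]$. Start at rest at $q=\delta/\Lambda^2<Q$, and apply $d=-\Lambda p$. Then $\frac d{dt}(p+\Lambda q)=u$. For $q>0$, this is nonnegative on the line $p=-\Lambda q$, while $\dot p\le0$ on $p=0$. So $0\le-p\le\Lambda q$ on $[0,T]$, and the disturbance is admissible. It follows that $\epsilon\ge q(T)\ge\delta\Lambda^{-2}e^{-\Lambda T}$, which again implies (12). ∎

**Theorem 2.** *Under Hypothesis 1, for all sufficiently small $\epsilon$,*

$$\Big|\,T_{\mathcal A}(\epsilon)-2\sqrt{\ell_2/\kappa}\,\Big|\le C,\qquad \ell_2/C\le T_{\mathcal A_Q}(\epsilon)\le C\ell_2 .$$

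*Proof.* 1. *Lower bound for $\mathcal A$.* Let $T\ge C_2$ exceed the settling time. For both lower bounds we may assume $T\le\ell_2$. Then (12) gives

$$Q\le CT^2/\ell_1. \tag{13}$$

Proposition 2(a) now yields $\ell_2\le\kappa T^2/4+CT$, so $T\ge2\sqrt{\ell_2/\kappa}-C$.

2. *Lower bound for $\mathcal A_Q$.* If $\lambda^\circ(0)\le\mu_0$, then (13) and Proposition 2(a) give $\ell_2\le CT$, as required. Suppose instead that $\lambda^\circ(0)>\mu_0$.

By Lemma 1 and (6), condition (9) must fail at $K=\underline K$ both for $\mu=\mu_0$ and for $\mu=(4\kappa+2)T$. Since $v\ge1/(2T)$, this gives $v\le C$ and $\lambda^\circ(0)\le CT$. The threshold rule reads

$$1+a=\frac{2\sqrt3\,v}{Q\,\lambda^\circ(0)} .$$

Together with (13), it implies $1\le a\le C/Q$.

By Proposition 2(a) and $T\le\ell_2$, we have $1/Q\le e^{C\ell_2^2}=\epsilon^{-o(1)}$. This excludes the first alternative of Proposition 2(b), so $\lambda^\circ(T)\le\epsilon^{-o(1)}$. At rest at $q=2\epsilon<Q$, the input therefore satisfies, on $[0,T]$,

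$$|u|\le2\epsilon\,aK^\circ(T)^2\le8\epsilon\,a\lambda^\circ(T)^2\le\epsilon^{1-o(1)}\le\delta .$$

The disturbance can hold the state there until time $T$, a contradiction.

3. *Upper bounds: coarse phase.* Take

$$Q=1/\ell_1,\qquad\eta=1,\qquad\overline K=\underline K+\alpha\ell_1,$$

where $\alpha>0$ is a small constant. Then $b=\alpha/Q$. We first study the relay limit.

- For $\mathcal A$, take $\underline K=\sqrt{\kappa\ell_2}$ and $v$ as in Lemma 3.
- For $\mathcal A_Q$, take $\underline K=1/2$ and $v=\infty$, with $\sigma$ fixed by the threshold rule.

In both cases $\underline Kv\ge2$. Let $t_1$ be the first time that $\rho\le7Q$. By Lemma 5, $K\le2\alpha/\sqrt Q$ on $[0,t_1]$ for small $\epsilon$. Before $t_1$, within the strip $|q|\le3Q$, we thus have $K|q|\le6\alpha\sqrt Q<|p|$. So $u=-\operatorname{sign}p$ there, exactly as for the gain $\underline K$. Up to $t_1$ the trajectory is therefore a constant-gain relay solution.

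For $\mathcal A$, Lemma 3 gives $t_1\le2\sqrt{\ell_2/\kappa}+C$. For $\mathcal A_Q$, we have $|q|,|p|\le1$ until $S=0$, and $\frac d{dt}|S|\le-1/6$ off the line. Sliding begins by time $9$ and persists, so $t_1\le2\ell_2+C$.

4. *Upper bounds: fine phase.* Scale so that $Q=1$. Then

$$\rho(t_1)\le7,\qquad K(t_1)\le2\alpha,\qquad\dot K\le\alpha,\qquad|\dot K|\le\alpha\max\{1,q^2\}.$$

On $[t_1,t_1+6]$ we have $|q|,|p|\le C$ and $K\le8\alpha$. For small $\alpha$ this gives

$$|Kp|+|\dot Kq|\le1/6. \tag{14}$$

Under (14), $u=-\operatorname{sign}S$ and $\frac d{dt}|S|\le-1/2$ off the line. Since $|S(t_1)|\le3$, the line is reached at some $t_2\le t_1+6$.

During sliding, put $x=\int_{t_2}^tK\,dt'$. Then $|q|\le Ce^{-x}$ and $K^2\le64\alpha^2+2\alpha x$. The left side of (14) is thus at most $C\alpha(1+x)e^{-x}$. For small $\alpha$, (14) holds strictly, and sliding never stops.

Return to the original units. Since $K\ge1/2$, we have $|q|<Q$ from some time $t_3\le t_1+C$ onwards. After that, $K\ge b(1-e^{-(t-t_3)})$, so

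$$|q(t)|\le Q\exp\big(-\alpha\ell_1(t-t_3-1)\big).$$

This is at most $\epsilon/2$ once $t\ge t_3+1+1/\alpha$. Finally, $(2\overline K^2+b)\epsilon\to0$. Lemma 4 with $\zeta=\epsilon$ transfers both bounds to controllers with finite $k$ and positive $\sigma$. ∎

## 4. Tuning and Results

The proofs explain the entries of the table. With a thin layer and constant gains, the approach takes about $1/c$ and the exponential tail takes about $\ell_1/K$. Lemma 1 forces $Kc\le\kappa$ to leading order, and balancing the two terms gives $2\sqrt{\ell_1/\kappa}$.

With adaptation, the coarse phase only has to reach $Q=1/\ell_1$. The remaining error is then so small that a fast ramp removes it in bounded time without exceeding the thrust. An optimal tuning, up to the additive constant, is

$$\underline K=\sqrt{\kappa\ell_2},\qquad 2k=\frac\kappa{\underline K+1}+\frac\delta{\underline K},\qquad Q=\frac1{\ell_1},\qquad\eta=1,\qquad\overline K=\underline K+\alpha\ell_1,$$

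with $\sigma$ small. The threshold rule excludes this tuning, because it ties the layer width to $Q$.

These results are asymptotic. The additive constants have not been optimized, so the formulas do not predict settling times for a particular mission. Sampling, sensor noise and a minimum thrust level are not modelled, and the upper bounds do not penalize chattering. The lower bounds hold for every $k$ and $\sigma$, so they survive any further restriction on these gains.

## 5. Conclusions

On one thrust-limited axis with $\delta\le1/3$, the adaptation proposed in [1] has an unbounded advantage over every constant tuning as $\epsilon\to0$. Started at its lower gain, it is worth exactly one optimal retuning, up to a bounded additive time. Reaching that limit requires a threshold chosen independently of the layer width. Each further gain set replaces $\ell_m$ by its logarithm, and $\log^*(1/\epsilon)+O(1)$ gain sets are necessary and sufficient for a bounded settling time. Matching upper bounds for the coupled in-plane motion remain open.

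## References

1. M. Mancini, G. A. Tataru, S. Satoh, E. Capello, Adaptive sliding mode formation control for space interferometer missions, *Control Engineering Practice* (2026) 107025; arXiv:2609.24693.
2. S.-B. Choi, D.-W. Park, S. Jayasuriya, A time-varying sliding surface for fast and robust tracking control of second-order uncertain systems, *Automatica* 30 (1994) 899–904.
3. A. Bartoszewicz, A. Nowacka-Leverton, *Time-Varying Sliding Modes for Second and Third Order Systems*, Springer, 2009.
4. G. F. Wredenhagen, P. R. Bélanger, Piecewise-linear LQ control for systems with input constraints, *Automatica* 30 (1994) 403–416.
5. F. Grognard, R. Sepulchre, G. Bastin, Improving the performance of low-gain designs for bounded control of linear systems, *Automatica* 38 (2002).
6. A. R. Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, *Systems & Control Letters* 18 (1992) 165–171.
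7. G. Shi, A. Saberi, On the input-to-state stability (ISS) of a double integrator with saturated linear control laws, *Proc. American Control Conference*, 2002.
8. A. Levant, Principles of 2-sliding mode design, *Automatica* 43 (2007) 576–586.
9. O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.
10. M. Sağlam, G. Tardos, On the communication complexity of sparse set disjointness and exists-equal problems, *Proc. FOCS*, 2013.
11. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
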